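\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem*{btheorem}{Blackwell's Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[2]{\par\medskip\noindent\underline{\textsc{step #1:}}\; #2\par\noindent}

\title{Shannon's comparison of channels in large samples\\ characterized by committees of decision makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-8ex}

\begin{abstract}
In large samples the Blackwell-order is governed by R\'enyi divergences. These are not monotone under pre-garbling, so they do not describe the Shannon-order. We introduce balanced committees of decision makers who must agree on one code, and prove that their optimal values characterize the Shannon-order in large samples. More precisely, for channels with positive entries we determine the optimal rate at which uses of one channel exactly reproduce all low-rate codes over another, without shared randomness. It is the infimum of the ratios of these single-letter values. For the convexified Shannon-order the same holds with a smaller class of committees. The two rates can differ by an arbitrarily large factor.
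\end{abstract}

\section{Introduction}
\label{sec:intro}

A channel may be called better than another because it can imitate it, or because decision makers prefer it. We write a channel with finite input alphabet $X$ and output alphabet $Y$ as a column stochastic matrix $C\in\R^{Y\times X}$ with columns $C_x$. A second channel $\bar C$ has alphabets $\bar X$ and $\bar Y$. A decision maker is given by a finite set $\Omega$ of messages, a positive prior on the diagonal of a matrix $\mathit{\Pi}$, and a utility matrix $U$ indexed by messages and actions. If messages are coded by a stochastic matrix $B$ and outputs are turned into actions by a stochastic matrix $A$, the expected utility is
\[
\mathrm{tr}\left(U\cdot A\cdot C\cdot B\cdot \mathit{\Pi}\right).
\]

\begin{definition}[Usefulness]
The channel $C$ is more Shannon-useful than $\bar C$ if, with $A$ and $B$ chosen optimally, no decision maker obtains less from $C$ than from $\bar C$. It is more Blackwell-useful if the same holds when $\Omega=X=\bar X$ and $B$ is the identity.
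\end{definition}

Imitation comes in three versions.

\begin{definition}[Garbling orders, \citet{blackwell}, \citet{shannon}]
The Blackwell-order, the Shannon-order, and the convexified Shannon-order are given by
\[
\begin{array}{lcl}
C\trianglerighteq_B \bar C &\mbox{if}& \bar C=M\cdot C,\\
C\trianglerighteq_S \bar C &\mbox{if}& \bar C=M\cdot C\cdot N,\\
C\trianglerighteq_{cS} \bar C &\mbox{if}& \bar C=\sum_j q_j\cdot M_j\cdot C\cdot N_j,
\end{array}
\]
for some stochastic matrices $M,N,M_j,N_j$ of suitable sizes and a probability vector $q$.
\end{definition}

\begin{btheorem}
We have $C\trianglerighteq_B\bar C$ if and only if $C$ is more Blackwell-useful than $\bar C$.
\end{btheorem}

Pre-garbling can increase Blackwell-usefulness \citep{rauh}. \citet{ls} therefore looked for a class of decision makers which characterizes the Shannon-order, and showed that in general there is none as long as coding is not allowed. If it is allowed, one arrives at a different order: Shannon-usefulness is equivalent to $\trianglerighteq_{cS}$ \citep{nasser,ls}, in which sender and receiver share the random index $j$.

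Channels are normally used many times, and we study the question in this regime. For a map $\varphi:I\to X$ let $C\varphi$ be the channel with columns $C_{\varphi(i)}$, $i\in I$. A code of length $\ell$ for $\bar C$ is a map $u:\Omega\to\bar X^\ell$, and $\bar C^{\otimes\ell}u$ is the coded channel. The repetition code gives the channel $\bar C^{(\ell)}$ with columns $\bar C_x^{\otimes \ell}$, $x\in\bar X$.

\begin{definition}[Exchange rates]
\label{def:rate}
A number $r\ge0$ is achievable for the Shannon-order if there exist $\delta>0$ and $k_0$ such that
\[
C^{\otimes k}\trianglerighteq_S \bar C^{\otimes \ell}u
\]
for all $k\ge k_0$ and all codes $u$ of length $\ell\le rk$ with at most $e^{\delta k}$ messages. The supremum of these numbers is the exchange rate $r_S(C,\bar C)$. Using $\trianglerighteq_{cS}$ instead defines $r_{cS}(C,\bar C)$.
\end{definition}

The imitation has to be exact. Since a single decision maker always has an optimal deterministic code, $r$ is achievable for $\trianglerighteq_{cS}$ precisely if, for some $\delta>0$ and all large $k$, every decision maker with at most $e^{\delta k}$ messages weakly prefers $k$ uses of $C$ to $\lfloor rk\rfloor$ uses of $\bar C$.

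The corresponding problem without coding, i.\,e. the comparison of $C^{(k)}$ and $\bar C^{(\ell)}$ in the Blackwell-order, is well understood. For two inputs \citet{mpst} proved that the optimal rate is the infimum of the ratios of R\'enyi divergences. \citet{ffht} treated any fixed number of inputs by multivariate R\'enyi divergences, see also \citet{vth} and \citet{haapasalo}. Less is known when coding is allowed. With shared randomness and a vanishing error in total variation, the rate is the ratio of capacities \citep{bsst}; \citet{ob} refine this under non-signalling assistance. Exact imitation by noiseless channels was studied by \citet{clmw}. For exact imitation by noisy channels, \citet{hybga} give bounds and solve special cases.

This paper determines both exchange rates for all non-trivial channels with positive entries. In Section \ref{sec:com} we introduce committees of decision makers who have to agree on one code. The optimal value $\Psi(C)$ of a committee is a finite maximum involving a single use of $C$. Proposition \ref{prop:mon} shows that $\Psi$ respects the Shannon-order if the committee satisfies a linear balance equation. Example \ref{ex:gap} uses this to show that Shannon-usefulness misses the Shannon-order by an unbounded factor, even for two messages. Section \ref{sec:main} contains the main result, Theorem \ref{th:main}, according to which there are no further obstructions:
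\[
r_S(C,\bar C)=\inf\left\{\left.\frac{\Psi(C)}{\Psi(\bar C)}\,\right\vert \mbox{ balanced committees with }\Psi(\bar C)>0\right\}.
\]
The same formula over the smaller class of simple committees gives $r_{cS}$. As consequences, both rates are computable, and they give the asymptotics of exact inclusion between memoryless channels when the imitated channel is a long repetition.

\section{Committees and Shannon-order}
\label{sec:com}

From now on $C$ and $\bar C$ have positive entries and are non-trivial, i.\,e. each has two different columns. Logarithms are natural. For a finite set $I$ let $\Delta(I)$ be the probability simplex with vertices $e_i$, and put
\[
\Gamma_i=\Big\{\alpha\in\R^I \,\Big\vert\, \sum_{j}\alpha_j=1,\ \alpha_j\le0\mbox{ for all }j\ne i\Big\},\qquad i\in I.
\]
For a positive matrix $E$ with columns $E_i$, $i\in I$, and $\gamma\in\R^I$ with $\sum_i\gamma_i=1$, we set
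\[
\Lambda_\gamma(E)=\log\sum_y\prod_{i\in I}E_i(y)^{\gamma_i}.
\]
This is convex in $\gamma$, and additive under columnwise tensor products. The function $p\mapsto\prod_i p_i^{\gamma_i}$ is positively homogeneous. It is convex for $\gamma\in\Gamma_i$ and concave for $\gamma\in\Delta(I)$. Hence, if $M$ is stochastic and $M\cdot E$ is positive, then
\begin{equation}
\label{eq:dpi}
\Lambda_\alpha(M\cdot E)\le\Lambda_\alpha(E)\ \mbox{ for }\alpha\in\Gamma_i,\qquad
\Lambda_\beta(M\cdot E)\ge\Lambda_\beta(E)\ \mbox{ for }\beta\in\Delta(I).
\end{equation}
For stochastic $E$ this gives $\Lambda_\beta(E)\le0\le\Lambda_\alpha(E)$ and $\Lambda_{e_i}(E)=0$. Up to normalization, these are the multivariate R\'enyi divergences of \citet{mpst} and \citet{ffht}.

\begin{definition}[Committees]
\label{def:com}
A committee on a finite set $I$ consists of exactly one speculator $\alpha^i\in\Gamma_i$ with weight $\lambda_i\ge0$ for every $i\in I$, and of finitely many hedgers $\beta^h\in\Delta(I)$ with weights $\mu_h\ge0$. Its welfare and its optimal value are
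\[
W(E)=\sum_i\lambda_i\,\Lambda_{\alpha^i}(E)-\sum_h\mu_h\,\Lambda_{\beta^h}(E),
\qquad
\Psi(C)=\max_{\varphi:I\to X}W(C\varphi)\ge0.
\]
We call the committee
\begin{itemize}
\item[(1)] balanced, if $\sum_i\lambda_i\alpha^i=\sum_h\mu_h\beta^h$;
\item[(2)] simple, if at most one $\lambda_i$ is non-zero and $\sum_i\lambda_i=\sum_h\mu_h$.
\end{itemize}
By $\rho_S(C,\bar C)$ and $\rho_{cS}(C,\bar C)$ we denote the infimum of $\Psi(C)/\Psi(\bar C)$ over all balanced, respectively simple, committees with $\Psi(\bar C)>0$.
\end{definition}

Members equal to a vertex $e_i$ do not contribute to the welfare of a channel. By adding such members, every simple committee can be made balanced. The hedger $(1/2,1/2)$ together with the speculator $e_1$ shows that both infima are finite.

\begin{remark}[Interpretation of committees]
A member $\gamma$ is a decision maker with a uniform prior on $I$, whose actions are the positive vectors $\zeta$ with $\prod_j\zeta_j^{\gamma_j}=1$. Under message $j$ a speculator $\alpha\in\Gamma_i$ receives $\alpha_j\zeta_j$, and so bets on the message $i$. A hedger $\beta$ receives $-\beta_j\zeta_j$, and so spreads an unavoidable loss over the messages. By the inequality of arithmetic and geometric means and its reverse, their maximal expected utilities are $e^{\Lambda_\alpha(E)}/|I|$ and $-e^{\Lambda_\beta(E)}/|I|$. Thus, $W$ is the logarithm of the weighted product of the factors by which the channel raises gains and lowers losses. The members act separately, but the code $\varphi$ is common to all of them.
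\end{remark}

We first show that committees respect the two orders.

\begin{proposition}[Monotonicity]
\label{prop:mon}
For balanced committees $C\trianglerighteq_S\bar C$ implies $\Psi(C)\ge\Psi(\bar C)$. For simple committees already $C\trianglerighteq_{cS}\bar C$ does. Moreover, for all $k,\ell\ge1$,
\begin{equation}
\label{eq:conv}
C^{\otimes k}\trianglerighteq_S\bar C^{(\ell)}\ \Rightarrow\ \ell\le\rho_S(C,\bar C)\, k,
\qquad
C^{\otimes k}\trianglerighteq_{cS}\bar C^{(\ell)}\ \Rightarrow\ \ell\le\rho_{cS}(C,\bar C)\, k.
\end{equation}
\end{proposition}

\begin{proof}
Let the committee be balanced. By (\ref{eq:dpi}) it suffices to show $W(C\cdot N)\le\Psi(C)$ for every stochastic $N\in\R^{X\times I}$. Regard $W(E)$ as a function of one column $p=E_i$. A member $\gamma$ with $\gamma_i=0$ contributes a constant. Otherwise,
\[
\Lambda_\gamma(E)=\gamma_i\log g_\gamma(p),\qquad g_\gamma(p)=\Big(\sum_y c_{\gamma,y}\, p(y)^{\gamma_i}\Big)^{1/\gamma_i},
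\]
with constants $c_{\gamma,y}>0$. By Minkowski's inequality, $g_\gamma$ is convex for $\gamma_i\ge1$ and concave for $\gamma_i\le1$. The speculator $\alpha^i$ contributes the logarithm of a convex function with the coefficient $\kappa=\lambda_i\alpha^i_i$. All other members contribute logarithms of concave functions with non-positive coefficients, and these add up to $-\kappa$ by the balance equation. A weighted geometric mean of positive concave functions is concave. Hence,
\[
W(E)=\mathrm{const}+\kappa\log\frac{g_{\alpha^i}(p)}{\tilde g(p)}
\]
with a positive concave function $\tilde g$. This is quasi-convex in $p$. Every column of $C\cdot N$ is a convex combination of columns of $C$, and can therefore be replaced by one of them without decreasing $W$. Doing so for all columns in turn gives $W(C\cdot N)\le\Psi(C)$.

Let the committee be simple, with speculator $\alpha$ of weight one. Stochastic matrices are convex combinations of deterministic ones. So, if $C\trianglerighteq_{cS}\bar C$, then each $\bar C\varphi$ is a garbling of a matrix $E$ obtained by stacking blocks $q_j\cdot C\varphi_j$ with $q_j>0$. H\"older's inequality yields
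\[
e^{\Lambda_\alpha(E)}=\sum_jq_je^{\Lambda_\alpha(C\varphi_j)}
\le e^{\Psi(C)}\sum_jq_j\prod_he^{\mu_h\Lambda_{\beta^h}(C\varphi_j)}
\le e^{\Psi(C)}\prod_he^{\mu_h\Lambda_{\beta^h}(E)}.
\]
Thus, $W(\bar C\varphi)\le W(E)\le\Psi(C)$.

Finally, the additivity of $\Lambda_\gamma$ gives
\begin{equation}
\label{eq:add}
\Psi\left(C^{\otimes k}\right)=k\,\Psi(C),\qquad \Psi\big(\bar C^{(\ell)}\big)=\ell\,\Psi(\bar C),
\end{equation}
and (\ref{eq:conv}) follows.
\end{proof}

Shared randomness is known to help in exact imitation \citep{clmw}. Committees with many speculators show that it can be worth an arbitrary multiple of the channel uses, even if only two messages are sent.

\begin{example}[Failure of Shannon-usefulness]
\label{ex:gap}
Fix $n$, let $H$ be large, and put $X=Y=\{0,\ldots,n\}$. For $y\ge1$ we define
\[
C_x(y)=\left\{\begin{array}{ll}\exp\left(-2^{y-1}H^y\right)&\mbox{if }x\ne y,\\[2pt]
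\exp\left(-2^{y-1}H^y-H^y\right)&\mbox{if }x=y,\end{array}\right.
\]
and give the remaining mass to the output $0$. The channel $\bar C$ has the two columns
\[
\bar C_0(j,y)=\frac{C_0(y)}{n},\qquad \bar C_1(j,y)=\frac{C_j(y)}{n},\qquad j=1,\ldots,n,\quad y\in Y.
\]
A shared uniform index $j$ shows that $C\trianglerighteq_{cS}\bar C$. Hence, $C$ is more Shannon-useful than $\bar C$, and $r_{cS}(C,\bar C)\ge1$.

On $I=\{0,\ldots,n\}$ take the speculators $\alpha^i=(1+2^i)e_i-2^ie_0$ with weights $\lambda_i=2^{1-i}H^{-i}$, $i\ge1$. They are balanced by the speculator $e_0$ with weight $\sum_{i\ge1}2^i\lambda_i$ and the hedgers $e_i$ with weights $(1+2^i)\lambda_i$. For $x\ne x'$ and $H\to\infty$ we have
\[
\sum_yC_x(y)^{1+2^i}C_{x'}(y)^{-2^i}=1+o(1)+\mathbf 1_{\{x'\ge1\}}\exp\left(\big(2^i-2^{x'-1}\big)H^{x'}\right).
\]
The logarithm of this, multiplied by $\lambda_i$, tends to $1$ if $x'=i$ and to $0$ otherwise. For any code $\varphi$, only the speculator $i=\varphi(0)$ can therefore contribute in the limit, and $\Psi(C)\le1+o(1)$. For $\bar C$, the code with $\varphi(0)=1$ and $\varphi(i)=0$, $i\ge1$, serves all speculators at once, and $\Psi(\bar C)\ge n-o(1)$. By (\ref{eq:conv}), $r_S(C,\bar C)\le 1/n+o(1)$.
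\end{example}

\section{Committees and exchange rates}
\label{sec:main}

We now prove that the bounds (\ref{eq:conv}) are attained. An exact imitation must produce misleading outputs rarely enough, and highly informative outputs often enough. We reserve one codeword for each rare event of the imitated channel, and let the sender choose it with a suitable, possibly exponentially small, probability. The logarithms of these probabilities enter a linear system whose dual variables are committees. The balance equation is the corresponding dual constraint.

Let $\trianglerighteq$ be one of $\trianglerighteq_S$, $\trianglerighteq_{cS}$, and let $\rho$ be the matching infimum from Definition \ref{def:com}. We put $R=\max\{1,\rho\}$, and choose $L\ge1$ such that all entries of $C$ and $\bar C$ are at least $e^{-L}$. The objects below depend on $k$, which tends to infinity, possibly along a subsequence. All assertions are meant for large $k$. A coded channel $C^{\otimes n}u$ or $\bar C^{\otimes n}u$ is called \emph{thin} if $n\le Rk$ and $u$ has $e^{o(k)}$ messages. Its columns are products $P_i=P_{i,1}\otimes\cdots\otimes P_{i,n}$. Error terms $o(k)$ may have either sign, and are uniform in messages, outputs, sets, distributions, and exponents. In Lemmas \ref{lem:cells} and \ref{lem:code} their bounds depend only on $C$, $\bar C$, $k$, and the number of messages.

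Besides the inequalities of \citet{hoeffding}, we use two standard facts. With $\KL$ denoting the Kullback--Leibler divergence, Gibbs' variational formula reads
\begin{equation}
\label{eq:gibbs}
\Lambda_\gamma(P)=\max_q\Big(-\sum_i\gamma_i\,\KL(q\|P_i)\Big)\qquad\mbox{if }\sum_i\gamma_i=1.
\end{equation}
If the $P_i$ are product distributions, so is the maximizer $q$. The minimax theorem \citep{fan} is used in the following form. If every convex combination of finitely many continuous concave functions on a compact convex set has a non-negative maximum, then at some point all of these functions are non-negative. By continuity, it is enough to check combinations with positive coefficients.

The first lemma takes the place of the method of types, which is not available for so many messages. Its proof is Maurey's sampling argument \citep{pisier}. Partitions of this kind are also used for Gibbs measures of low complexity \citep{austin}.

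\begin{lemma}[Cells and typical sets]
\label{lem:cells}
Let $P$ be a thin channel with message set $I$.
\begin{itemize}
\item[(1)] Its outputs can be partitioned into $e^{o(k)}$ cells such that $P_i(y)=e^{o(k)}P_i(y')$ for all $i\in I$ and all $y,y'$ in the same cell. If $B\neq\emptyset$ is contained in a cell and $\sum_i\gamma_i=1$, then
\begin{equation}
\label{eq:cell}
\sum_i\gamma_i\log P_i(B)\le\Lambda_\gamma(P)+\|\gamma\|_1\cdot o(k).
\end{equation}
\item[(2)] For every product distribution $q$ on the outputs there is a set $T$ with $q(T)\ge1/2$ such that, for all $i\in I$,
\[
P_i(T)=e^{-\KL(q\|P_i)+o(k)},\qquad q(\,\cdot\mid T)\le e^{\KL(q\|P_i)+o(k)}P_i.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let the output set be $Y^n$, say. Choose $\tau=\tau_k\to0$ with $\log(2|I|)=o(\tau^3k)$.

(1) Fix $y$, and draw $s=\lceil\tau k\rceil$ positions $t_1,\ldots,t_s\in\{1,\ldots,n\}$ independently and uniformly. By Hoeffding's inequality, the estimate
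\[
\frac ns\sum_{m=1}^s\log P_{i,t_m}(y_{t_m})
\]
differs from $\log P_i(y)$ by more than $\tau k$ with probability at most $2\exp(-2\tau^3k/(LR)^2)$. Hence, some sample is accurate for all $i$. We assign to $y$ the multiset of pairs $(t_m,y_{t_m})$ of such a sample, and let a cell consist of the outputs with the same multiset. On a cell each $\log P_i$ varies by at most $2\tau k$, and the number of cells is at most $\binom{n|Y|+s}{s}=e^{o(k)}$. For $y\in B$ we have $P_i(y)=e^{o(k)}P_i(B)/|B|$. Restricting the sum in $\Lambda_\gamma(P)$ to $B$ gives (\ref{eq:cell}).

(2) Let $T$ be the set on which $\log q(y)$ and all $\log P_i(y)$ are within $\tau k$ of their means under $q$. The variance of $\log q(y)$ is $O(k)$, since $p\log^2p$ is bounded on $(0,1]$. Chebyshev's inequality for $\log q$ and Hoeffding's inequality for the $\log P_i$ show that $q(T)\ge1/2$. On $T$ we have $q(y)=e^{\KL(q\|P_i)+o(k)}P_i(y)$, which gives both claims.
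\end{proof}

Next, we turn the inequalities $\Psi(C)\ge\rho\,\Psi(\bar C)$ into a weighted code.

\begin{lemma}[Weighted codes]
\label{lem:code}
Let $F=\bar C^{\otimes\ell}u$ be thin, with message set $I$ and $\ell\le\rho k$. For the Shannon-order put $J=I$ and $\mathcal W=\R^I$. For the convexified Shannon-order let $J\subseteq I$ have one element, and let $\mathcal W\subseteq\R^I$ consist of the constant vectors. Suppose that vectors $d^i\in\R^I$, $i\in J$, satisfy
\begin{equation}
\label{eq:demand}
\langle\alpha,d^i\rangle\le\Lambda_\alpha(F)\qquad\mbox{for all }\alpha\in\Gamma_i.
\end{equation}
Then there exist a code $v:I\to X^k$, a non-negative $w\in\mathcal W$, and non-empty sets $T_i\subseteq Y^k$, $i\in J$, with the following property. If $P=C^{\otimes k}v$ and $\tilde P_j=e^{-w_j}P_j$, then
\begin{align}
\Lambda_\beta(\tilde P)&\le\Lambda_\beta(F)+o(k)&&\mbox{for all }\beta\in\Delta(I),\label{eq:w1}\\
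\log\tilde P_i(T_i)&\ge d^i_i+o(k)&&\mbox{for all }i\in J,\label{eq:w2}\\
\log\tilde P_j(T_i)-\log\tilde P_i(T_i)&\le d^i_j-d^i_i+o(k)&&\mbox{for all }i\in J,\ j\in I.\label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
For a distribution $p$ on the maps $\varphi:I\to X$ and $w\in\mathcal W$ we abbreviate
\[
\Lambda_\gamma(p,w)=k\sum_\varphi p_\varphi\,\Lambda_\gamma(C\varphi)-\langle\gamma,w\rangle.
\]

\step{1}{Duality.}
We claim that some pair $(p,w)$ solves
\begin{equation}
\label{eq:system}
\Lambda_\beta(p,w)\le\Lambda_\beta(F)\quad(\beta\in\Delta(I)),\qquad
\Lambda_\alpha(p,w)\ge\langle\alpha,d^i\rangle\quad(i\in J,\ \alpha\in\Gamma_i).
\end{equation}
The vertices give $w_j\ge0$ for $j\in I$ and $w_i\le-d^i_i$ for $i\in J$. For either order, this confines $(p,w)$ to a compact set. So it suffices to solve every finite subsystem. The inequalities are affine in $(p,w)$. If a finite subsystem has no solution, Farkas' lemma provides a non-negative combination of its inequalities which is violated by every $(p,w)$. In this combination we merge all exponents belonging to the same $i$ into their weighted mean $\alpha^i\in\Gamma_i$, with total weight $\lambda_i$. If there are none, we put $\alpha^i=e_i$ and $\lambda_i=0$. Since $\Lambda_\alpha(p,w)$ is convex in $\alpha$, the violation persists:
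\[
\sum_{i\in J}\lambda_i\Lambda_{\alpha^i}(p,w)-\sum_h\mu_h\Lambda_{\beta^h}(p,w)
<\sum_{i\in J}\lambda_i\langle\alpha^i,d^i\rangle-\sum_h\mu_h\Lambda_{\beta^h}(F)
\]
for all $p$ and all $w\in\mathcal W$. As $\mathcal W$ is a linear space, $\sum_i\lambda_i\alpha^i-\sum_h\mu_h\beta^h$ is orthogonal to it. Thus, we have found a balanced committee if $\mathcal W=\R^I$ and $J=I$, and a simple committee in the other case. The maximum of the left-hand side is $k\,\Psi(C)$. By (\ref{eq:demand}) and (\ref{eq:add}), the right-hand side is at most $W(F)\le\ell\,\Psi(\bar C)\le\rho k\,\Psi(\bar C)$. This contradicts the definition of $\rho$.

\step{2}{Tilted output distributions.}
Fix a solution of (\ref{eq:system}) and $i\in J$. For a family $q=(q_\varphi)$ of distributions on $Y$ put
\[
c_j(q)=w_j+k\sum_\varphi p_\varphi\,\KL\left(q_\varphi\|C_{\varphi(j)}\right),\qquad j\in I.
\]
The function $f_i=-c_i-d^i_i$ is concave in $q$. For $j\ne i$ the functions $f_j=c_j-c_i+d^i_j-d^i_i$ are affine, because the entropies cancel. For $\alpha\in\Gamma_i$, (\ref{eq:gibbs}) and (\ref{eq:system}) give
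\[
\max_q\Big(f_i+\sum_{j\ne i}|\alpha_j|f_j\Big)=\max_q\big(-\langle\alpha,c(q)\rangle\big)-\langle\alpha,d^i\rangle=\Lambda_\alpha(p,w)-\langle\alpha,d^i\rangle\ge0.
\]
The numbers $|\alpha_j|$, $j\ne i$, are arbitrary. So the minimax theorem yields a family $q^i$ with
\begin{equation}
\label{eq:tilt}
-c_i(q^i)\ge d^i_i,\qquad c_i(q^i)-c_j(q^i)\le d^i_j-d^i_i\quad\mbox{for all }j\in I.
\end{equation}

\step{3}{Sampling the code.}
Draw $\varphi_1,\ldots,\varphi_k$ independently from $p$, and put
\[
v(j)=(\varphi_1(j),\ldots,\varphi_k(j)),\qquad \hat q^i=q^i_{\varphi_1}\otimes\cdots\otimes q^i_{\varphi_k}.
\]
Let the integers $s=s_k$ tend to infinity so slowly that $|I|^s=e^{o(k)}$. Consider the quantities $\KL(\hat q^i\|P_j)$, and $\Lambda_\beta(P)$ for those $\beta\in\Delta(I)$ for which $s\beta$ is integral. There are at most $|I|^2+|I|^s$ of them, and each is a sum of $k$ independent terms of absolute value at most $L$. By Hoeffding's inequality we can fix a realization in which all are within $o(k)$ of their means, i.\,e.
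\[
w_j+\KL(\hat q^i\|P_j)=c_j(q^i)+o(k),\qquad \Lambda_\beta(\tilde P)=\Lambda_\beta(p,w)+o(k).
\]
Lemma \ref{lem:cells}(2) for $\hat q^i$ gives a set $T_i$ with $\log\tilde P_j(T_i)=-c_j(q^i)+o(k)$ for all $j$. Now (\ref{eq:w2}) and (\ref{eq:w3}) follow from (\ref{eq:tilt}).

For an arbitrary $\beta\in\Delta(I)$, let $\hat\beta$ be the empirical distribution of $s$ independent draws from $\beta$. The number $\Lambda_\beta(C\varphi)$ depends only on the image of $\beta$ under $\varphi$, and is an $L$-Lipschitz function of this image in the $1$-norm. Hence, $\mathbb E\,|\Lambda_{\hat\beta}(C\varphi)-\Lambda_\beta(C\varphi)|\le L|X|/\sqrt s$ for every $\varphi$. Together with convexity and $\mathbb E\,\hat\beta=\beta$ we obtain
\[
\Lambda_\beta(\tilde P)\le\mathbb E\,\Lambda_{\hat\beta}(\tilde P)=\mathbb E\,\Lambda_{\hat\beta}(p,w)+o(k)=\Lambda_\beta(p,w)+o(k).
\]
By (\ref{eq:system}), this proves (\ref{eq:w1}).
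\end{proof}

It remains to pass from estimates of exponents to an exact garbling. Let $F$ be a thin channel with message set $\Omega$, and let $\eps>0$ be fixed. The typical outputs of a message $a\in\Omega$ are
\[
Z_a=\left\{z\,\left\vert\,\log\frac{F_a(z)}{F_b(z)}\le\KL(F_a\|F_b)+\eps k\mbox{ for all }b\in\Omega\right.\right\}.
\]
Hoeffding's inequality gives
\begin{equation}
\label{eq:rare}
1-F_a(Z_a)\le|\Omega|\,e^{-\eps^2k/(2L^2R)}\le e^{-c_0k},\qquad c_0=\frac{\eps^2}{3L^2R}.
\end{equation}
By removing $Z_a$ from every cell of $F$ and discarding empty sets, we obtain a partition $\mathcal A_a$ of the complement of $Z_a$ into $e^{o(k)}$ sets. We call them the rare events of $a$.

In the next lemma a nearly noiseless side channel absorbs all error terms. It plays the role of the power universal in \citet[Lemma 12]{ffht}.

\begin{lemma}[Exact garbling]
\label{lem:exact}
Let $\sigma>0$ be fixed, and let $E$ be a positive channel with input alphabet $\Omega$ such that:
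\begin{itemize}
\item[(A)] its outputs are partitioned into $e^{o(k)}$ blocks $B$, each satisfying
\[
\sum_a\beta_a\log E_a(B)\le\Lambda_\beta(F)+o(k)\qquad\mbox{for all }\beta\in\Delta(\Omega);
\]
\item[(B)] for all $a\in\Omega$ and $A\in\mathcal A_a$ there is a set $T=T_{a,A}$ of outputs with
\[
E_a(T)\ge e^{\sigma k+o(k)}F_a(A),\qquad \frac{E_b(T)}{E_a(T)}\le e^{\eps k+o(k)}\,\frac{F_b(A)}{F_a(A)}\quad\mbox{for all }b\in\Omega.
\]
\end{itemize}
Let $Q$ be a channel from $\Omega$ to $\Omega$ with $Q_a(a)\ge1-e^{-4\eps k}$ for all $a$. Then, for large $k$, $F$ is a garbling of the channel with columns $E_a\otimes Q_a$.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ with $2\theta L^2R\le\eps$. We call a block $B$ likely for $a$ if $E_a(B)\ge e^{-\theta^2k}$, and unlikely otherwise.

\step{1}{Likely blocks.}
Let $B$ be likely for $a$, let $b\ne a$, and put $\beta=(1-\theta)e_a+\theta e_b$. Hoeffding's bound on the moment generating function of $\log(F_b/F_a)$ under $F_a$ reads
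\[
\Lambda_\beta(F)\le-\theta\,\KL(F_a\|F_b)+\theta^2L^2Rk/2.
\]
Inserting this into (A) and dividing by $\theta$ gives
\[
\log E_b(B)\le-\KL(F_a\|F_b)+\theta k+\theta L^2Rk/2+o(k)\le-\KL(F_a\|F_b)+\eps k.
\]
By the definition of $Z_a$,
\begin{equation}
\label{eq:likely}
E_b(B)\,F_a(z)\le e^{2\eps k}F_b(z)\qquad\mbox{for all }z\in Z_a.
\end{equation}

\step{2}{Unlikely blocks.}
Let $B$ be unlikely for $a$. For product distributions $q$ on the outputs of $F$, the divergence $\KL(q\|F_b)=\sum_t\KL(q_t\|F_{b,t})$ is convex in the tuple of factors. By (A), (\ref{eq:gibbs}), and the minimax theorem, there is a product distribution with
\[
\KL(q\|F_b)\le-\log E_b(B)+o(k)\qquad\mbox{for all }b\in\Omega.
\]
Let $q'$ have the factors $(1-\theta)q_t+\theta F_{a,t}$. Then $\KL(q'\|F_b)\le(1-\theta)\KL(q\|F_b)+\theta\,\KL(F_a\|F_b)$, and therefore
\[
\KL(q'\|F_a)\le-\log E_a(B)-\theta^3k+o(k),\qquad \KL(q'\|F_b)\le-\log E_b(B)+\theta LRk+o(k).
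\]
Conditioning $q'$ as in Lemma \ref{lem:cells}(2) yields a distribution $q_{a,B}$ with
\begin{equation}
\label{eq:unlikely}
E_a(B)\,q_{a,B}\le e^{-\theta^3k+o(k)}F_a,\qquad E_b(B)\,q_{a,B}\le e^{\eps k}F_b\quad\mbox{for all }b\in\Omega.
\end{equation}

\step{3}{A strategy for an arbitrary decision maker.}
The garblings of a channel form a compact convex set. By the separation theorem it suffices to find, for any utilities $U_a(z)$, a garbling $D$ of the channel with columns $E_a\otimes Q_a$ such that
\[
\sum_a\langle U_a,D_a\rangle\ge\sum_a\langle U_a,F_a\rangle.
\]
After adding a constant to each $U_a$, we may assume $\langle U_a,F_a\rangle=0$. We put
\[
G_a=\{z\mid U_a(z)>0\},\qquad g_a=\sum_{z\in G_a}U_a(z)F_a(z)=\sum_{z\notin G_a}|U_a(z)|F_a(z).
\]
On observing the output $y$ of $E$ and the guess $a$ from $Q$, the decision maker acts as follows.
\begin{itemize}
\item[(i)] For every $A\in\mathcal A_a$ with $y\in T_{a,A}$, each $z\in A\cap G_a$ is chosen with probability $4F_a(z)/E_a(T_{a,A})$.
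\item[(ii)] With the remaining probability, if the block of $y$ is likely for $a$, then $z$ is drawn from the distribution on $Z_a$ proportional to $(1+\mathbf 1_{G_a})F_a$.
\item[(iii)] With the remaining probability, if the block $B$ of $y$ is unlikely for $a$, then $z$ is drawn from $q_{a,B}$.
\end{itemize}
By (B), the probabilities in (i) add up to at most $e^{-\sigma k+o(k)}$, so the strategy is well defined. Let $D^a_b$ be the distribution of $z$ if the message is $b$ and the guess is $a$.

\step{4}{Evaluation of the strategy.}
Suppose that the guess is correct. Rule (i) contributes exactly $4F_a$ on $G_a\setminus Z_a$ to $D^a_a$, and nothing elsewhere. The unlikely blocks have total $E_a$-mass $o(1)$, so rule (ii) is applied with probability $1-o(1)$. By (\ref{eq:rare}), its normalizing constant lies between $1-o(1)$ and $2$. Hence, it contributes $\kappa(1+\mathbf 1_{G_a})F_a$ on $Z_a$ with some $\kappa\in[1/3,2]$. By (\ref{eq:unlikely}), rule (iii) contributes at most $o(1)F_a$. Altogether, $D^a_a\ge2\kappa F_a$ on $G_a$, and $D^a_a\le(\kappa+o(1))F_a$ outside $G_a$. Thus,
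\[
\langle U_a,D^a_a\rangle\ge(\kappa-o(1))\,g_a\ge g_a/4.
\]
Suppose now that $b\ne a$. Each $A\in\mathcal A_a$ lies in a cell of $F$, so $F_b(A)/F_a(A)=e^{o(k)}F_b(z)/F_a(z)$ for $z\in A$. By (B), rule (i) contributes at most $e^{\eps k+o(k)}F_b$ to $D^a_b$. Summing (\ref{eq:likely}) and (\ref{eq:unlikely}) over the blocks, rules (ii) and (iii) contribute at most $e^{2\eps k+o(k)}F_b$. Hence, $D^a_b\le e^{3\eps k}F_b$ and $\langle U_b,D^a_b\rangle\ge-e^{3\eps k}g_b$. For $D_b=\sum_aQ_b(a)D^a_b$ we conclude:
\[
\langle U_b,D_b\rangle\ge\left(\frac{1-e^{-4\eps k}}4-e^{-\eps k}\right)g_b\ge0.
\]
None of the lower bounds on $k$ used here depends on the utilities.
\end{proof}

We are ready for the counterpart of Blackwell's Theorem.

\begin{theorem}
\label{th:main}
For all non-trivial channels $C$ and $\bar C$ with positive entries,
\[
r_S(C,\bar C)=\rho_S(C,\bar C),\qquad r_{cS}(C,\bar C)=\rho_{cS}(C,\bar C).
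\]
In particular, $r_S(C,\bar C)\ge1$ if and only if $\Psi(C)\ge\Psi(\bar C)$ for every balanced committee, and $r_{cS}(C,\bar C)\ge1$ if and only if this holds for every simple committee.
\end{theorem}

\begin{proof}
The repetition code has a fixed number of messages. By (\ref{eq:conv}), no $r>\rho$ is achievable. Suppose that some $r$ with $0<r<\rho$ is not achievable either.

\step{1}{Reduction to thin channels.}
Letting $\delta\to0$ in Definition \ref{def:rate}, we find lengths $k'\to\infty$ and coded channels $F=\bar C^{\otimes\ell}u$, with $\ell\le rk'$ and message sets $\Omega$ of size $e^{o(k')}$, for which $C^{\otimes k'}\trianglerighteq F$ fails. Put $k=\lceil rk'/\rho\rceil$. Then $F$ is thin, $\ell\le\rho k$, and $k'-k\ge\eta k$ for a fixed $\eta>0$.

The channel $C$ has positive capacity, and at any rate below capacity there are codes with exponentially small maximal error probability \citep[Section 5.6]{gallager}. So there are a fixed $\eps>0$ and channels $Q$ as in Lemma \ref{lem:exact} with $C^{\otimes(k'-k)}\trianglerighteq_SQ$. We shall construct a channel $E$ with $C^{\otimes k}\trianglerighteq E$ which satisfies (A) and (B). Lemma \ref{lem:exact} then gives the contradiction $C^{\otimes k'}\trianglerighteq F$.

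\step{2}{Rare events satisfy (\ref{eq:demand}).}
Choose $\sigma>0$ with $\sigma(1+2LR/\eps)\le c_0$. Let $I$ consist of all pairs $(a,A)$ with $a\in\Omega$ and $A\in\mathcal A_a$, and of one further pair $(a,*)$ for every $a\in\Omega$. Then $|I|=e^{o(k)}$. We define vectors in $\R^\Omega$ by $d^{(a,*)}=0$ and
\[
d^{(a,A)}_b=\log F_b(A)+\sigma k+\eps k\cdot\mathbf 1_{\{b\ne a\}}.
\]
We claim that, for every $i\in I$ with first component $a$,
\begin{equation}
\label{eq:dem2}
\langle\alpha,d^i\rangle\le\Lambda_\alpha(F)\qquad\mbox{for all }\alpha\in\Gamma_a\subseteq\R^\Omega.
\end{equation}
For $i=(a,*)$ this is $\Lambda_\alpha(F)\ge0$. For $i=(a,A)$ and $\xi=\alpha_a-1\ge0$ we have
\[
\langle\alpha,d^i\rangle=\sum_b\alpha_b\log F_b(A)+\sigma k-\eps\xi k.
\]
If $\xi\ge2\sigma/\eps$, then $\sigma k-\eps\xi k\le-\eps\xi k/2$, whereas $\|\alpha\|_1=1+2\xi$ is at most a fixed multiple of $\xi$. So (\ref{eq:dem2}) follows from (\ref{eq:cell}). If $\xi<2\sigma/\eps$, we use $F_a(A)\le e^{LRk}F_b(A)$ and (\ref{eq:rare}) to get
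\[
\langle\alpha,d^i\rangle\le-c_0k+\xi LRk+\sigma k\le0\le\Lambda_\alpha(F).
\]

\step{3}{Shannon-order.}
Let $\pi:I\to\Omega$ be the first component. We apply Lemma \ref{lem:code} to the thin channel $F\pi$ and the vectors $\big(d^i_{\pi(j)}\big)_{j\in I}$. The image under $\pi$ of an exponent in $\Gamma_i$ lies in $\Gamma_{\pi(i)}$, so (\ref{eq:demand}) follows from (\ref{eq:dem2}). We obtain $v$, $w$, and sets $T_i$. Put
\[
\nu_a=\sum_{\pi(i)=a}e^{-w_i},\qquad E_a=\frac1{\nu_a}\sum_{\pi(i)=a}\tilde P_i.
\]
In other words, the sender of message $a$ privately picks the codeword $v(i)$, $\pi(i)=a$, with probability $e^{-w_i}/\nu_a$. Hence, $C^{\otimes k}\trianglerighteq_SE$. We have $w\ge0$, and (\ref{eq:w2}) gives $w_{(a,*)}=o(k)$. Therefore, $\nu_a=e^{o(k)}$, and for every set $B$ of outputs
\begin{equation}
\label{eq:max}
E_a(B)=e^{o(k)}\max_{\pi(i)=a}\tilde P_i(B).
\end{equation}
As blocks we take the cells of $P$. For a cell $B$ and $\beta\in\Delta(\Omega)$, let $\tilde\beta\in\Delta(I)$ put each mass $\beta_a$ on an index attaining the maximum in (\ref{eq:max}). Subtracting $\langle\tilde\beta,w\rangle$ from both sides of (\ref{eq:cell}), and using (\ref{eq:w1}), we obtain
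\[
\sum_a\beta_a\log E_a(B)\le\Lambda_{\tilde\beta}(\tilde P)+o(k)\le\Lambda_{\tilde\beta}(F\pi)+o(k)=\Lambda_\beta(F)+o(k).
\]
This is (A). For $i=(a,A)$, the relations (\ref{eq:w2}), (\ref{eq:w3}), and (\ref{eq:max}) give
\[
E_a(T_i)\ge e^{o(k)}\tilde P_i(T_i)\ge e^{\sigma k+o(k)}F_a(A),\qquad
E_b(T_i)\le e^{\eps k+o(k)}\,\tilde P_i(T_i)\,\frac{F_b(A)}{F_a(A)}.
\]
This proves (B).

\step{4}{Convexified Shannon-order.}
For each $i\in I$ separately, we apply Lemma \ref{lem:code} to $F$ itself, with $J=\{\pi(i)\}$ and the vector $d^i$. We obtain a coded channel $P^i$ of length $k$ with message set $\Omega$, a number $w_i\ge0$, and a set $T_i$. As before, $\nu=\sum_{i\in I}e^{-w_i}=e^{o(k)}$. Put
\[
E_b(i,y)=\frac{e^{-w_i}}{\nu}\,P^i_b(y).
\]
Here the index $i$ is shared randomness, so $C^{\otimes k}\trianglerighteq_{cS}E$. The blocks are the sets $\{i\}\times B$, where $B$ is a cell of $P^i$. Condition (A) follows from (\ref{eq:cell}) and (\ref{eq:w1}). Condition (B) holds for the sets $\{i\}\times T_i$ by (\ref{eq:w2}) and (\ref{eq:w3}).
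\end{proof}

Both of the following consequences hold for either order. We write $r(C,\bar C)$ for the exchange rate belonging to $\trianglerighteq$.

\begin{corollary}[Computability]
The repetition code is the hardest code to imitate, i.\,e.
\[
r(C,\bar C)=\sup\big\{\ell/k\ \big\vert\ C^{\otimes k}\trianglerighteq\bar C^{(\ell)}\big\}.
\]
For channels with rational entries, $r(C,\bar C)$ can be computed to any prescribed accuracy.
\end{corollary}

\begin{proof}
The formula follows from (\ref{eq:conv}) and Theorem \ref{th:main}. For given $k$ and $\ell$, the relation $C^{\otimes k}\trianglerighteq\bar C^{(\ell)}$ is the solvability of a finite system of polynomial equations and inequalities over the reals, which is decidable. This produces lower bounds converging to $r(C,\bar C)$. The conditions on a committee are linear, with rational coefficients, in the vectors $\lambda_i\alpha^i$ and $\mu_h\beta^h$ of its members with positive weight. By continuity, rational committees therefore give the same infimum $\rho$. Enumerating rational committees and rational numbers $r'$ with $\Psi(C)<r'\,\Psi(\bar C)$ produces upper bounds converging to $\rho=r(C,\bar C)$.
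\end{proof}

\begin{corollary}[Inclusion of memoryless channels]
Let $\mathrm{Inc}(C,\bar C)=\sup\{\ell/k\mid C^{\otimes k}\trianglerighteq\bar C^{\otimes\ell}\}$ be the rate of exact inclusion on all input words. Then
\[
\lim_{n\to\infty}n\cdot\mathrm{Inc}\big(C,\bar C^{(n)}\big)=r(C,\bar C).
\]
\end{corollary}

\begin{proof}
Proposition \ref{prop:mon} and (\ref{eq:add}) give $n\cdot\mathrm{Inc}(C,\bar C^{(n)})\le\rho$ for all $n$. Let $r'$ be achievable with the constant $\delta$, and let $\ell=\lfloor r'k/n\rfloor$. Then $(\bar C^{(n)})^{\otimes\ell}$ is a coded channel of length $n\ell\le r'k$ with $|\bar X|^\ell$ messages. This number is at most $e^{\delta k}$ as soon as $n\ge r'\log|\bar X|/\delta$. For such $n$ we get $n\cdot\mathrm{Inc}(C,\bar C^{(n)})\ge r'$.
\end{proof}

\begin{remark}[Symmetric binary channels]
Let both channels have two inputs, and let the columns of $C$ be interchanged by a permutation of the outputs. For every $\varphi$, the welfare $W(C\varphi)$ is a non-negative combination of the numbers $|\Lambda_{(t,1-t)}(C)|$, and $W(\bar C\varphi)$ is the same combination for $\bar C$. Conversely, every exponent $(t,1-t)$ forms a simple committee together with a vertex. Hence,
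\[
r_S(C,\bar C)=r_{cS}(C,\bar C)=\inf_{t\ne0,1}\frac{\Lambda_{(t,1-t)}(C)}{\Lambda_{(t,1-t)}(\bar C)}.
\]
This is the dominance ratio of \citet[Proposition 3]{mpst}. In this case Theorem \ref{th:main} says that coding does not improve it, and that it remains valid for codes with exponentially many messages.
\end{remark}

\begin{remark}[Zeros and higher code rates]
Two cases are not covered by Theorem \ref{th:main}. If the channels have zero entries, the values of committees may be infinite, and Lemma \ref{lem:cells} does not apply. If the code rate $\delta$ is prescribed instead of being small, further monotone quantities such as the capacity come into play, and committees give only an upper bound on the exchange rate.
\end{remark}

\end{document}
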